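# A DATA-INDEPENDENT, DOUBLY LOGARITHMIC COMPLEXITY BOUND FOR OPERATOR SCALING IN THE REAL-NUMBER MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator scaling asks for left and right multipliers that make a tuple of $m$ real $n\times n$ matrices doubly stochastic up to an error $\varepsilon$. It is a semidefinite feasibility problem that contains matrix scaling and frame scaling with uniform marginals. We give a deterministic algorithm that finds such multipliers, or reports that the tuple has capacity zero, in $\mathrm{poly}(n,m)\log\log(1/\varepsilon)$ exact real operations (arithmetic, comparisons, and square roots). The bound involves no condition number or input size, and it holds even when no exact scaling exists. Its dependence on $\varepsilon$ is optimal for algorithms with rational constants. It is not a bound on bit complexity. The analysis extends to this noncommutative problem the crossover events and piecewise superlinear convergence that Monteiro and Tsuchiya used for linear programming.

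**Key words.** operator scaling, matrix scaling, semidefinite programming, predictor-corrector, crossover events, real-number model

**AMS subject classifications.** 65F35, 68Q25, 90C22, 90C60

## 1. Introduction

We consider the operator scaling problem. Given a tuple $A=(A_1,\dots,A_m)$ of real $n\times n$ matrices and $\varepsilon\in(0,1/16]$, find nonsingular $g_L,g_R$ such that the matrices $\tilde A_i=g_LA_ig_R^{-1}$ satisfy

$$\Big\|\sum_i\tilde A_i\tilde A_i^T-I\Big\|^2+\Big\|\sum_i\tilde A_i^T\tilde A_i-I\Big\|^2\le\varepsilon^2. \tag{1.1}$$

Let $T_A(X)=\sum_iA_iXA_i^T$. Gurvits [13] showed that (1.1) is solvable for every $\varepsilon$ exactly when the capacity

$$\operatorname{cap}(A)=\inf_{X\succ0}\ \det T_A(X)/\det X$$

is positive. Up to a factor $O(n)$ in the tolerance, (1.1) is the semidefinite feasibility problem

$$X\succ0,\qquad T_A(X)\succ0,\qquad [A_iXA_j^T]_{i,j=1}^m\preceq(1+\varepsilon)\,I_m\otimes T_A(X). \tag{1.2}$$

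Indeed, the matrices $\tilde A_i=T_A(X)^{-1/2}A_iX^{1/2}$ satisfy $\sum\tilde A_i\tilde A_i^T=I$, and the last inequality says that $\sum\tilde A_i^T\tilde A_i\preceq(1+\varepsilon)I$.

Removing the numerical data from complexity bounds has long been a goal in optimization. For linear programming (LP), Tardos [23] removed the right-hand side and the objective. Vavasis and Ye [24] did the same for an interior-point method by counting crossover events on the central path. A strongly polynomial LP algorithm was reported in 2026; see [25]. We do not use it.

Monteiro and Tsuchiya [21] proved that the Mizuno–Todd–Ye algorithm reduces the duality gap by a factor $\varepsilon$ in $O(n^2\log\log(1/\varepsilon)+n^{3.5}\log(\bar\chi_A^*+n))$ iterations, where $\bar\chi_A^*$ is a scaling-invariant condition number. Their argument makes quadratic convergence, usually an asymptotic property, part of a global bound. They asked whether results of this kind hold, possibly under extra assumptions, for larger classes such as semidefinite programming.

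For scaling problems, the known global bounds are at least linear in $\log(1/\varepsilon)$. Linial, Samorodnitsky, and Wigderson [20] scale a nonnegative matrix in $\mathrm{poly}(n)\log(1/\varepsilon)$ operations, and Dadush and Ramachandran [9] obtain such a bound for frames. Faster matrix scaling methods with data-dependent bounds appear in [4, 8]. For operator scaling with $b$-bit entries, Garg et al. [12] gave a bound polynomial in $n,m,b$, and $1/\varepsilon$. Allen-Zhu et al. [3] replaced $1/\varepsilon$ by $\log(1/\varepsilon)$; see also [7]. The algebraic algorithm of [15] decides whether the capacity is positive but does not produce a scaling.

We prove that, for arbitrary real data of positive capacity, (1.1) and (1.2) can be solved deterministically in

$$\mathrm{poly}(n,m)\,\log\log(1/\varepsilon)$$

operations, and that capacity zero is detected within the same bound. To our knowledge, no data-independent bound was known for operator scaling, even for $\varepsilon=1/\mathrm{poly}(n)$. Nor do we know of an earlier bound that is polynomial in $n$ and doubly logarithmic in $1/\varepsilon$ for all scalable nonnegative matrices.

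An *operation* is an exact addition, subtraction, multiplication, division, square root, or comparison of real numbers. Intermediate numbers may have exponentially many digits, so we make no claim about the Turing model.

The bound has a geometric explanation. Nearly optimal scalings of $A$ approach a doubly stochastic tuple $B$, unique up to orthogonal transformations. The linearized group action at $B$ has $2n^2$ singular values, and a crossover event occurs when the current error passes one of them. Far from these events, the small singular values span an approximate matrix algebra, and the part of $A-B$ that Newton's method cannot remove is approximately nilpotent over that algebra. We recover this part by averaging and shrink it by solving one Lyapunov equation. The exact counterpart of this picture is the local structure theory of quiver representations [19]. Singular values also serve as a progress measure in the LP analysis of [2].

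Section 2 describes a predictor-corrector (P-C) algorithm and states the main results. Section 3 develops the tools for its analysis, which is carried out in section 4. Section 5 constructs a starting point. Section 6 gives consequences and the lower bound, and section 7 concludes.

The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix or tuple and the induced norm of a linear map between such spaces. The spectral and trace norms are $\|\cdot\|_2$ and $\|\cdot\|_1$. A star denotes the adjoint of a linear map, and $\operatorname{sym}X=(X+X^T)/2$. Constants in $O(\cdot)$ are absolute. We write $a\lesssim b$ if $a\le(2n)^cb$ for an absolute constant $c$. Throughout,

$$\nu=\lceil5n^{3/2}\rceil.$$

## 2. The problem and a predictor-corrector algorithm

**2.1. The gap and the limit tuple.** Let $\mathcal M$ be the algebra of pairs $X=(X_L,X_R)$ of $n\times n$ matrices, viewed as block diagonal matrices, and let $\mathcal S$ be its subspace of symmetric elements. For a tuple $U$ define

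$$XU=(X_LU_i)_i,\qquad UX=(U_iX_R)_i,\qquad g\cdot U=gUg^{-1},\qquad \partial_UX=XU-UX.$$

Then

$$\partial_U(XY)=(\partial_UX)Y+X\partial_UY,\qquad g\cdot U=U+(\partial_Ug)g^{-1},\qquad\|\partial_U\|\le2\|U\|. \tag{2.1}$$

We call $g\cdot A$ a *scaling* of $A$. The *residual* of $A$ is

$$G(A)=\Big(\sum A_iA_i^T-I,\ I-\sum A_i^TA_i\Big)\in\mathcal S,$$

and $A$ is *doubly stochastic* if $G(A)=0$.

With $Y=g_L^Tg_L$ and $X=(g_R^Tg_R)^{-1}$, put

$$f_A(g)=\|g\cdot A\|^2-2\log\Big|\frac{\det g_L}{\det g_R}\Big|=\langle Y,T_A(X)\rangle-\log\det X-\log\det Y. \tag{2.2}$$

A positive definite pair $(X,Y)$ thus specifies a scaling up to orthogonal factors, and Cholesky factorization computes one. Minimizing over $Y$ shows that $\inf f_A=n+\log\operatorname{cap}(A)$. The *gap* of $A$ and its truncation are

$$\gamma(A)=\|A\|^2-n-\log\operatorname{cap}(A)\in[0,\infty],\qquad\bar\gamma(A)=\min\{1,\gamma(A)\}.$$

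We have $\gamma(g\cdot A)=f_A(g)-\inf f_A$, and orthogonal scalings preserve the gap.

Let $X\in\mathcal S$. Choose orthonormal eigenvectors $u_j$ of $X_L$ and $v_k$ of $X_R$, with eigenvalues $x_j$ and $y_k$. Put $a_{jk}=\sum_i(u_j^TA_iv_k)^2$ and $d_{jk}=x_j-y_k$. Direct calculation gives

$$\|\partial_AX\|^2=\sum a_{jk}d_{jk}^2,\qquad f_A(e^X)-f_A(I)=2\langle G(A),X\rangle+\sum a_{jk}(e^{2d_{jk}}-1-2d_{jk}). \tag{2.3}$$

The next three lemmas are versions of known facts [7, 12, 16, 18, 20]. We prove them in the form we need.

LEMMA 2.1. *If $\beta=\|G(A)\|_1/2<1$, then $\gamma(A)\le\beta-n\log(1-\beta)$. For every $A$, we have $\bar\gamma(A)\le\nu\|G(A)\|$.*

*Proof.* Fix $X\in\mathcal S$ and use the notation above. Since $G(A)$ has trace zero, its inner product with any orthogonal projector lies in $[-\beta,\beta]$. For index sets $\mathcal J,\mathcal K$, subtract the column sums of $(a_{jk})$ outside $\mathcal K$ from its row sums in $\mathcal J$. This gives

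$$\sum_{j\in\mathcal J,\,k\in\mathcal K}a_{jk}\ge|\mathcal J|+|\mathcal K|-n-\beta.$$

The left side is nonnegative and $|\mathcal J|+|\mathcal K|-n$ is an integer, so the left side is at least $(1-\beta)(|\mathcal J|+|\mathcal K|-n)$. By the max-flow min-cut theorem, $a_{jk}\ge(1-\beta)p_{jk}$ for some doubly stochastic matrix $(p_{jk})$. Hence

$$f_A(e^X)\ge\sum p_{jk}\big((1-\beta)e^{2d_{jk}}-2d_{jk}\big)\ge n+n\log(1-\beta).$$

Polar decomposition and $\|A\|^2\le n+\beta$ prove the first claim. Considering $\beta\le1/2$ and $\beta>1/2$ separately gives $\bar\gamma(A)\le3n\beta$, which implies the second. ∎

LEMMA 2.2. *If $\operatorname{cap}(A)>0$, there is a doubly stochastic tuple $B$ such that every scaling $A'$ of $A$ satisfies*

$$\min\{\|A'-O\cdot B\|^2:\ O\in\mathcal M\text{ orthogonal}\}\le\gamma(A').$$

*In particular, $\|G(A')\|\le5\sqrt{\gamma(A')}$ whenever $\gamma(A')\le1$.*

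*Proof.* For $X\in\mathcal S$, (2.3) yields

$$\|e^X\cdot A'-A'\|^2=\gamma(A')+\gamma(e^X\cdot A')-2\gamma(e^{X/2}\cdot A').$$

By polar decomposition, any two scalings therefore satisfy $\min_O\|A'-O\cdot A''\|^2\le\gamma(A')+\gamma(A'')$. So a sequence of scalings with gaps tending to zero is bounded. Any limit point $B$ satisfies the stated inequality.

If $G(B)\ne0$, one fixed small step would decrease the gap by a fixed amount at all scalings near $B$, which is impossible. For the last claim, expand $G(B+E)$ to obtain $\|G(B+E)\|\le\sqrt2\,(2\|E\|+\|E\|^2)$. ∎

We call each $O\cdot B$ a *limit tuple* of $A$. It need not be a scaling of $A$.

LEMMA 2.3. *If $\gamma=\gamma(A)<\infty$ and $t\ge0$, there is $X\in\mathcal S$ with $\|X\|\le t$ and*

$$\gamma(e^X\cdot A)\le\gamma\exp\Big(-\frac{2t}{\nu\max\{1,\gamma\}}\Big).$$

*Proof.* Follow $\dot g=-G(g\cdot A)g/\|G(g\cdot A)\|$ from $g=I$, stopping if the residual vanishes. The gap has derivative $-2\|G(g\cdot A)\|$, so Lemma 2.1 gives the stated decay. The derivatives of the logarithms of the singular values of $g$ are the diagonal entries of $\dot gg^{-1}$ in an orthonormal basis. The vector of these logarithms therefore moves with speed at most one. Write $g=Oe^X$. ∎

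**2.2. The corrector step.** For $\tau>0$ and $Y\in\mathcal S$, let $\|Y\|_\tau^2=2\|\partial_AY\|^2+\tau\|Y\|^2$. Define

$$Y_\tau=\operatorname{argmin}_{Y\in\mathcal S}\{2\langle G(A),Y\rangle+\|Y\|_\tau^2\},\qquad\omega_\tau(A)=\|Y_\tau\|_\tau.$$

Then $\omega_\tau(A)$ is the norm of $G(A)$ dual to $\|\cdot\|_\tau$. The *$\tau$-corrector step* replaces $A$ by $(I+Y_\tau)\cdot A$. It is a regularized Newton step, similar to those in [3, 7]. We say that $A$ *passes the test at level* $\rho\in(0,1]$ if $\omega_{\rho^2}(A)\le\rho/(4\nu)$.

LEMMA 2.4. *Let $\operatorname{cap}(A)>0$, and let $\|A-B\|\le\delta$ for some doubly stochastic $B$. Then:*

(a) *$\omega_\tau(A)\le\sqrt2\,\delta+2\delta^2/\sqrt\tau$.*

(b) *$t\bar\gamma(A)/\nu\le2\omega_\tau(A)^2+\tau t^2/2$ for $0\le t\le1/4$.*

(c) *$\bar\gamma(A)\le129\nu\delta^2$.*

(d) *If $A$ passes the test at level $\rho$, then $\gamma(A)\le\rho^2$. It passes whenever $\gamma(A)\le\rho^2/(16\nu)^2$.*

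*Proof.* Put $E=A-B$. For $X\in\mathcal S$, the map $U\mapsto\partial_UX$ is self-adjoint. Hence

$$\langle G(A),X\rangle=\langle A,\partial_AX\rangle-\langle B,\partial_BX\rangle=2\langle E,\partial_AX\rangle-\langle E,\partial_EX\rangle,$$

which gives (a).

The element $X$ from Lemma 2.3 decreases the gap by at least $t\bar\gamma(A)/\nu$. Since $e^{2d}-1-2d\ge d^2$ for $|d|\le1/2$, (2.3) bounds this decrease by

$$2\omega_\tau\|X\|_\tau-\tfrac12\|X\|_\tau^2+\tfrac12\tau\|X\|^2\le2\omega_\tau^2+\tau t^2/2.$$

This proves (b). For (c), take $\tau=\delta^2$ and $t=1/4$; the case $\delta=0$ follows from Lemma 2.1.

If $A$ passes the test, then (b) with $\tau=\rho^2$ and $t=1/(4\nu)$ gives $\bar\gamma(A)\le5\rho^2/8<1$. The other half of (d) follows from (a) and Lemma 2.2. ∎

LEMMA 2.5. *There is an absolute constant $\alpha_0>0$ with the following property. Suppose that $\gamma(A)\le\rho^2$.*

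(a) *If $\alpha=\rho/\sqrt\tau\le\alpha_0$, the $\tau$-corrector step gives a scaling $A^+$ such that*

$$\gamma(A^+)\le\gamma((I+Y)\cdot A)+\tau\|Y\|^2+O(\alpha\rho^2)\qquad\text{for all }Y\in\mathcal S\text{ with }\|Y\|\le2\alpha.$$

(b) *After $O(\nu^2\max\{1,\rho^4\})$ corrector steps with $\tau=\rho^2/\alpha_0^2$, the gap is at most $\rho^2/4$.*

*Proof.* Lemmas 2.2 and 2.4(a) give $\omega=\omega_\tau(A)\le2\rho$, so $\|Y_\tau\|\le2\alpha$.

Let $\|Y\|\le2\alpha$ and $Z=\log(I+Y)-Y$. By the first formula in (2.3), $\|Z\|_\tau=O(\|Y\|\,\|Y\|_\tau)$. Since $\rho\|Y\|\le\alpha\|Y\|_\tau$, we get $|\langle G(A),Z\rangle|=O(\alpha)\|Y\|_\tau^2$. The second formula in (2.3), with $X=Y+Z$, now gives

$$\gamma((I+Y)\cdot A)-\gamma(A)=2\langle G(A),Y\rangle+(1+O(\alpha))\|Y\|_\tau^2-\tau\|Y\|^2.$$

The right side is at least $-(1+O(\alpha))\omega^2-\tau\|Y\|^2$. For $Y=Y_\tau$ it is at most $-(1-O(\alpha))\omega^2\le-\omega^2/2$. This proves (a).

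For (b), Lemma 2.4(b) with $t=\bar\gamma(A)/(\nu\tau)$ gives $\omega^2\ge\bar\gamma(A)^2/(4\nu^2\tau)$. While the gap exceeds $\rho^2/4$, each step therefore decreases it by $\Omega(\min\{1,\rho^4\}/(\nu^2\rho^2))$. ∎

**2.3. The predictor step and the main results.** Let $\Gamma_1,\dots,\Gamma_{2n^2}$ be an orthonormal basis of $\mathcal M$. For a linear map $S:\mathcal M\to\mathcal M$, and for $U$ either a tuple or an element of $\mathcal M$, define

$$\mathcal E_S(U)=\sum_jS(\Gamma_j)\,U\,\Gamma_j^T.$$

This does not depend on the basis. Put $q=45\nu^2$ and $\lambda_0=(2n)^{-c_0}$, where the integer $c_0$ is a sufficiently large absolute constant.

**Trial step.** The input is $A$, $\rho\in(0,1]$, and $\lambda\in(0,\lambda_0]$. Set $\theta=\lambda^q$, $\tau=\rho^2/\theta$, and $r=\lambda^2\rho$.

1. Compute $R=\tau(\tau I+\partial_A^*\partial_A)^{-1}$, $C=\mathcal E_{R^2}(I)$, and $\hat W=A-\mathcal E_{R^2}(A)\,C^{-1}$.
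2. With $\Psi(P)=r^{-2}(0,\sum_i\hat W_i^TP_L\hat W_i)$, solve for $P\in\mathcal S$ the linear equation
$$P=I+\operatorname{sym}R\Psi(P). \tag{2.4}$$
3. Factor $P=g^Tg$, and apply one $\tau$-corrector step to $g\cdot A$ to obtain $A^+$.

The passage from $A$ to $g\cdot A$ is the predictor step. The trial *succeeds* if (2.4) has a unique solution, that solution is positive definite, the corrector uses a nonsingular multiplier, and $A^+$ passes the test at level $\lambda\rho$.

**P-C algorithm.** Start with a tuple satisfying $\gamma(A)\le1$, and set $\rho=1$ and $\lambda=\lambda_0$. While $\rho>\varepsilon$, perform a trial step and update as follows.

- If it succeeds, replace $(A,\rho,\lambda)$ by $(A^+,\lambda\rho,\lambda^2)$.
- If it fails and $\lambda<\lambda_0$, replace $\lambda$ by $\sqrt\lambda$.
- If it fails and $\lambda=\lambda_0$, apply Lemma 2.5(b) $\lceil\log_2(1/\lambda_0)\rceil$ times and replace $\rho$ by $\lambda_0\rho$.

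Lemmas 2.4(d) and 2.5(b) show that $\gamma(A)\le\rho^2$ throughout. The rule for changing $\lambda$ is that of quadratic interval refinement [1]. Each trial step and each corrector step takes $\mathrm{poly}(n,m)$ operations.

THEOREM 2.6. *If $\gamma(A)\le1$ and $\varepsilon\in(0,1/16]$, the P-C algorithm finds a scaling with gap at most $\varepsilon^2$. It uses $O(n^5\log\log(1/\varepsilon))$ trial steps and $O(n^8\log(2n))$ further corrector steps.*

THEOREM 2.7. *There is a deterministic algorithm that, given real $n\times n$ matrices $A_1,\dots,A_m$ and $\varepsilon\in(0,1/16]$, decides whether $\operatorname{cap}(A)>0$ and, if so, solves (1.1). It uses $\mathrm{poly}(n,m)\log\log(1/\varepsilon)$ operations.*

## 3. Basic tools

**3.1. Crossover events.** By Lemma 2.2, all scalings of $A$ have the same limit tuples $B$. The singular values of $\partial_B$ do not depend on the choice among them.

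DEFINITION. *The positive singular values of $\partial_B$ are the* crossover values *of $A$. A* crossover event *occurs when $\rho$ passes one of them.*

There are at most $2n^2$ crossover values, and they are invariant under scaling. The algorithm does not compute them.

For a doubly stochastic $B$ we have

$$\partial_B^*\partial_B=I-\mathcal T,\qquad\mathcal T(X)=\Big(\sum B_iX_RB_i^T,\ \sum B_i^TX_LB_i\Big). \tag{3.1}$$

The map $\mathcal T$ commutes with transposition, fixes $I$, and preserves positive semidefiniteness. This has three consequences.

- We have $\|\partial_BX^T\|=\|\partial_BX\|$ for all $X\in\mathcal M$.
- The map $R_B=\tau(\tau I+\partial_B^*\partial_B)^{-1}$ preserves $\mathcal S$ and its semidefinite order, by its Neumann series.
- The number $\sqrt2$ is a crossover value, with singular vector $(I,-I)$.

**3.2. The approximate algebra.** For the rest of this section, $\rho\le1$, $\theta\le1/4$, and $\tau=\rho^2/\theta$. We assume that

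$$\gamma(A)\le\rho^2\quad\text{and no crossover value lies in }[\theta\rho,\ \rho/\theta]. \tag{3.2}$$

In particular, $\rho\le\sqrt2\,\theta$. Fix a limit tuple $B$ such that $E=A-B$ has norm at most $\rho$, and abbreviate $\partial=\partial_B$.

Let $V\subseteq\mathcal M$ be the span of the right singular vectors of $\partial$ whose singular values are below $\theta\rho$, including its kernel. Let $Q$ and $\Pi$ be the orthogonal projectors onto $V$ and $(\partial V^\perp)^\perp$. Put

$$W=\Pi E,\qquad|X|=\|X\|+\|\partial X\|/\rho.$$

The norm $|\cdot|$ is submultiplicative and invariant under transposition. The singular value decomposition gives

$$\|\Pi\partial\|=\|\partial Q\|\le\theta\rho,\qquad\|X-QX\|\le(\theta/\rho)\|\partial X\|\le\theta|X|. \tag{3.3}$$

LEMMA 3.1. *Let $L$ be left or right multiplication by $X\in\mathcal M$. Then $\|LQ-QL\|\le2\theta|X|$ on $\mathcal M$, and $\|L\Pi-\Pi L\|\le2\theta|X|$ on tuples.*

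*Proof.* We treat left multiplication; the other case is the same. For $Y\in V$, (2.1) and (3.3) give

$$\|(I-Q)(XY)\|\le(\theta/\rho)(\|\partial X\|+\theta\rho\|X\|)\|Y\|\le\theta|X|\,\|Y\|.$$

For $Z\in V^\perp$, they give

$$\|\Pi(X\partial Z)\|=\|\Pi\partial(XZ)-\Pi((\partial X)Z)\|\le\rho|X|\,\|Z\|\le\theta|X|\,\|\partial Z\|.$$

Thus $(I-Q)LQ$ and $\Pi L(I-\Pi)$ have norms at most $\theta|X|$. Applying these bounds to $X^T$ and taking adjoints bounds $QL(I-Q)$ and $(I-\Pi)L\Pi$. ∎

LEMMA 3.2. *If $|g|,|g^{-1}|\le K$, then*

$$\|g\cdot A-B\|=O(K^2\rho),\qquad\|\Pi(g\cdot A-B)-g\cdot W\|=O(\theta K^2\rho).$$

*Proof.* By (2.1), $g\cdot A-B=(\partial g)g^{-1}+gEg^{-1}$. This gives the first bound. For the second, move $\Pi$ past the multiplications by Lemma 3.1 and use $\|\Pi\partial g\|\le\theta\rho K$. ∎

The next lemma says that $W$ is approximately nilpotent: elements close to $V$ can make it small.

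LEMMA 3.3. *If $0<\kappa<1$ and $\theta\le\kappa^{2\nu+1}$, there is a nonsingular $g\in\mathcal M$ with*

$$\|g^{\pm1}\|_2\le\kappa^{-\nu},\qquad|g^{\pm1}|\lesssim\kappa^{-\nu},\qquad\|g\cdot W\|\lesssim\kappa\rho.$$

*Proof.* Lemma 2.3 with $t=\nu\log(1/\kappa)$ gives $g$ satisfying the first bound and $\gamma(g\cdot A)\le\kappa^2\rho^2$. By Lemma 2.2, we may multiply $g$ on the left by an orthogonal element so that $E'=g\cdot A-B$ has norm at most $\kappa\rho$. The identities

$$\partial g=E'g-gE,\qquad\partial(g^{-1})=Eg^{-1}-g^{-1}E'$$

give the second bound. Lemma 3.2 then gives $\|g\cdot W\|\lesssim(\kappa+\theta\kappa^{-2\nu})\rho$. ∎

**3.3. Recovering the nilpotent part.** The objects $Q$ and $W$ depend on the unknown $B$. We now show that step 1 of the trial approximates them.

LEMMA 3.4. *We have $\|R-Q\|=O(\theta)$, $\|R_B-Q\|=O(\theta)$, and $\|(\partial_A-\partial_W)R^2\|=O(\theta\rho)$.*

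*Proof.* The claim about $R_B$ is immediate from (3.2). Since $\|\partial_A-\partial\|\le2\rho$, every singular value of $\partial_A$ is at most $3\rho$ or at least $\rho/(2\theta)$. Put $R'=\tau(\tau I+\partial_A\partial_A^*)^{-1}$. Then $R'\partial_A=\partial_AR$ has norm at most $3\rho$. Hence $\|\partial R\|,\|R'\partial\|\le5\rho$, and (3.3) gives

$$\|(I-Q)R\|\le5\theta,\qquad\|R'(I-\Pi)\|\le5\theta.$$

Next, $I-R=\tau^{-1}R\partial_A^*\partial_A$ and $I-R'=\tau^{-1}R'\partial_A\partial_A^*$. As $\|\partial_AQ\|,\|\partial_A^*\Pi\|\le3\rho$, we get

$$\|(I-R)Q\|\le9\theta,\qquad\|(I-R')\Pi\|\le9\theta.$$

Therefore $\|R-Q\|,\|R'-\Pi\|\le14\theta$.

Finally,

$$\partial_AR^2=R'\partial QR+R'\partial(I-Q)R+R'\partial_ER.$$

The first two terms have norm $O(\theta\rho)$, and the third is within $O(\theta\rho)$ of $\Pi\partial_EQ$. Since $|Y|\le2\|Y\|$ on $V$, Lemma 3.1 puts $\Pi\partial_EQ$ within $O(\theta\rho)$ of $\partial_WQ$, and hence of $\partial_WR^2$. ∎

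LEMMA 3.5. *We have $C\succeq I/(2n)$. If $0<\kappa<1$ and $\theta\le\kappa^{2\nu+1}$, then $\|\hat W-W\|\lesssim\kappa\rho$.*

*Proof.* For a bilinear map $b$ and a linear map $L$, we have $\sum_jb(L\Gamma_j,\Gamma_j)=\sum_jb(\Gamma_j,L^*\Gamma_j)$. Hence $C=\sum_j(R\Gamma_j)(R\Gamma_j)^T$. The map $R$ fixes $I$, so a basis containing $I/\sqrt{2n}$ shows that $C\succeq I/(2n)$. This part does not use (3.2).

Write $S=R^2$. Every tuple $U$ satisfies

$$\mathcal E_S(U)-UC=\sum_j(\partial_US\Gamma_j)\Gamma_j^T.$$

Apply this with $U=A$ and with $U=W$. Lemma 3.4 gives

$$\|(\hat W-W)C+\mathcal E_S(W)\|\lesssim\theta\rho.$$

It remains to bound $\mathcal E_S(W)$. Take $g$ from Lemma 3.3, and let $L$ be right multiplication by $g$ on $\mathcal M$. The bilinear identity gives

$$\mathcal E_S(Ug)-\mathcal E_S(gU)=\mathcal E_{SL-LS}(U).$$

By Lemmas 3.1 and 3.4, $\|SL-LS\|=O(\theta|g|)$. Taking $U=Wg^{-1}$ yields

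$$\|\mathcal E_S(W)\|\lesssim\|g\cdot W\|+\theta\kappa^{-2\nu}\rho\lesssim\kappa\rho.\qquad∎$$

## 4. Convergence analysis of the P-C algorithm

We first show that a trial can fail only near a crossover event.

LEMMA 4.1. *Let $\rho\le1$, $\lambda\le\lambda_0$, and $\theta=\lambda^q$. If (3.2) holds, the trial step succeeds.*

*Proof.* Put $\Lambda=\lambda^{-3\nu}$. Since $\nu\ge5$,

$$\Lambda^{-1}\le\lambda^{15},\qquad\theta=\Lambda^{-15\nu}\le\Lambda^{-75}.$$

The exponents hidden in $\lesssim$ below do not depend on $c_0$. We choose $c_0$ so large that one factor of $\lambda$ absorbs any of the hidden factors.

*The Lyapunov equation.* Lemma 3.5 with $\kappa=\Lambda^{-3}$ gives

$$\|\hat W-W\|\lesssim\Lambda^{-3}\rho,\qquad\text{and hence}\qquad\|\Psi\|\lesssim\lambda^{-4}\le\Lambda. \tag{4.1}$$

Take $g$ from Lemma 3.3 with $\kappa=\lambda^3$. Then $\|g\cdot\hat W\|\lesssim\lambda^3\rho$, so $\|g\cdot\hat W\|\le r/2$. Thus $P'=g^Tg$ satisfies

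$$\Lambda^{-2}I\preceq P'\preceq\Lambda^2I,\qquad|P'|\lesssim\Lambda^2,\qquad\Psi(P')\preceq P'/4.$$

By (3.3) and Lemma 3.4, $\|R_BP'-P'\|\lesssim\theta\Lambda^2$, so $R_BP'\preceq2P'$. The map $\mathcal L=R_B\Psi$ on $\mathcal S$ preserves the semidefinite order and satisfies $\mathcal LP'\preceq P'/2$. It follows that

$$\pm\mathcal L^kX\preceq2^{-k}\Lambda^4\|X\|\,I\qquad(X\in\mathcal S).$$

Hence $\|(I-\mathcal L)^{-1}\|\lesssim\Lambda^4$, and $P_0=\sum_{k\ge0}\mathcal L^k(I)\succeq I$.

The map $\operatorname{sym}R\Psi$ differs from $\mathcal L$ by a map of norm $\lesssim\theta\Lambda$. Therefore (2.4) has a unique solution $P$, and $\|P-P_0\|\lesssim\theta\Lambda^9$. In particular,

$$P\succeq I/2,\qquad\|P\|\lesssim\Lambda^4.$$

Equation (2.4), the bound $\|\partial R\|\le5\rho$, and invariance under transposition also give $\|\partial P\|\lesssim\Lambda^5\rho$.

*The predictor.* Put $h=P^{1/2}$. The computed factor is an orthogonal element times $h$, and the corrector commutes with orthogonal scalings. We may therefore analyze $A'=h\cdot A$.

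We have $\partial P=h\,\partial h+(\partial h)h$, and the self-adjoint map $U\mapsto hU+Uh$ has eigenvalues at least $\sqrt2$. Together with $\partial(X^{-1})=-X^{-1}(\partial X)X^{-1}$, this gives

$$|h|,\ |h^{-1}|,\ |P^{-1}|\lesssim\Lambda^5. \tag{4.2}$$

By (2.4),

$$r^{-2}\|h\cdot\hat W\|^2=\langle P^{-1},\Psi(P)\rangle=\langle P^{-1},P-I\rangle+\langle(I-R)P^{-1},\Psi(P)\rangle.$$

The first term on the right is at most $2n$. The second is $\lesssim\theta\Lambda^{10}$, by (3.3), Lemma 3.4, and (4.2). Thus $\|h\cdot\hat W\|\lesssim r$.

Since $\|h\|\,\|h^{-1}\|\lesssim\Lambda^2$, (4.1) gives $\|h\cdot W\|\lesssim r$. Lemma 3.2 now yields

$$\|A'-B\|\lesssim\Lambda^{10}\rho,\qquad\|\Pi(A'-B)\|\lesssim r. \tag{4.3}$$

*The corrector.* Write $(I-\Pi)(A'-B)=\partial Z$ with $Z\in V^\perp$. Then $\|\partial Z\|\lesssim\Lambda^{10}\rho$ and $\|Z\|\lesssim\theta\Lambda^{10}$. By (2.1),

$$(I-Z)\cdot A'=A'-(\partial Z+\partial_{A'-B}Z)(I-Z)^{-1}.$$

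This differs from $A'-\partial Z=B+\Pi(A'-B)$ by a tuple of norm $\lesssim\theta\Lambda^{20}\rho\le r$.

Write $I-Z=O(I+Y)$ in polar form, so that $\|Y\|\le3\|Z\|$. Since $\rho\le\sqrt2\,\theta$, the bounds that Lemma 2.4(c) gives for $(I-Z)\cdot A'$ and for $A'$ are both below one. Hence

$$\gamma((I+Y)\cdot A')\lesssim r^2,\qquad\gamma(A')\le(\Lambda^{11}\rho)^2.$$

Apply Lemma 2.5(a) to $A'$, with $\Lambda^{11}\rho$ in place of $\rho$. Here $\alpha=\Lambda^{11}\sqrt\theta\le\alpha_0$ and $\|Y\|\le2\alpha$. We obtain

$$\gamma(A^+)\lesssim r^2+\theta\Lambda^{20}\rho^2+\Lambda^{33}\sqrt\theta\,\rho^2\lesssim\lambda^4\rho^2.$$

Thus $\gamma(A^+)\le(\lambda\rho)^2/(16\nu)^2$, and $A^+$ passes the test by Lemma 2.4(d). ∎

*Proof of Theorem 2.6.* Write $\rho=\lambda_0^t$ and $\lambda=\lambda_0^k$, so that $k\in\{1,2,4,\dots\}$. Let $\mathcal C$ consist of $0$ and all $t$ for which $\lambda_0^t$ is a crossover value. Let $d(t)$ be the distance from $t$ to $\mathcal C$. By Lemma 4.1, a failed trial has $d(t)\le qk$.

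We claim that $d(t)\le2qk$ at the start of every trial. This holds initially, and each of the three updates preserves it:

- After a success, $k$ doubles and $d(t+k)\le2qk+k\le2q(2k)$.
- After a failure with $k>1$, $k$ is halved and $d(t)\le2q(k/2)$.
- After a failure with $k=1$, we have $d(t+1)\le q+1\le2q$.

Consequently, every iteration that increases $t$ does so by at least $\max\{1,d(t)/(2q)\}$. For each $p\in\mathcal C$ and $j\ge0$, only $O(q)$ such iterations start with $d(t)=|t-p|\in[2^j,2^{j+1})$, and only $O(1)$ start with $|t-p|<1$. Before termination, $d(t)\le t\le\log_2(1/\varepsilon)$. The number of these iterations is therefore $O(n^2q\log\log(1/\varepsilon))$.

The other iterations halve $k$, so they are no more numerous than the successes. Since $q=O(n^3)$, the first bound follows.

A failure with $k=1$ has $d(t)\le q$ and increases $t$ by one. There are $O(n^2q)$ such failures, and each costs $O(\nu^2\log(2n))$ corrector steps. ∎

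## 5. Initialization

Theorem 2.6 and Lemma 2.5(b) handle tuples whose gap is polynomial in $n$. We reach such a tuple in two stages. The first bounds the gap by $2^{\mathrm{poly}(n,m)}$, whatever the data. The second has a cost polynomial in the logarithm of that bound.

**5.1. Removing the dependence on the data.** We use two published results.

- *Degree bound* [10]. If a tuple $B$ lies outside the null cone of the left-right action of $SL_n(\mathbb C)\times SL_n(\mathbb C)$, then $\det\sum_iB_i\otimes Z_i$ is a nonzero polynomial in the entries of the $n\times n$ matrices $Z_i$. Doubly stochastic tuples have minimum norm in their orbits [16], so they lie outside the null cone.
- *Quantifier elimination* [5, Chapter 14]. An existential formula over the reals, in $v$ variables in total, with integer polynomials of degree at most $d\ge2$ and coefficient bit size at most $b$, has a quantifier-free equivalent with degrees $d^{O(v)}$ and bit sizes $b\,d^{O(v^2)}$.

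Write $M(A,Z)=\sum_iA_i\otimes Z_i$ and $p=mn^2$. The next lemma uses the test-sequence method of [14, 17].

LEMMA 5.1. *In $\mathrm{poly}(n,m)$ operations one can compute tuples $Z^0,\dots,Z^p$ and a number $H\le2^{2^{\mathrm{poly}(n,m)}}$ with the following property. For every doubly stochastic $B$, there is $j$ such that $M(B,Z^j)$ is nonsingular and $\|M(B,Z^j)^{\pm1}\|_2<H$.*

*Proof.* Call $(Z^0,\dots,Z^p)$ *bad* if, for some doubly stochastic $B$, all the matrices $M(B,Z^j)$ are singular. By the degree bound, the bad sequences form a semialgebraic set of dimension at most $p+(p+1)(p-1)<p(p+1)$. This set has empty interior. So each of its points is a zero of some nonzero polynomial in a quantifier-free description.

Choose $D=2^{\mathrm{poly}(n,m)}$ so that these polynomials have degrees below $D$ and coefficients below $2^{D-1}$ in absolute value. None of them vanishes at the point with coordinates $z_l=2^{D^l}$, $l\ge1$. Indeed, the substitution $z_l=y^{D^{l-1}}$ gives a nonzero univariate polynomial with the same coefficients, and $y=2^D$ exceeds Cauchy's root bound. Repeated squaring computes this point, which we take as our sequence.

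The doubly stochastic tuples form a compact set, so

$$\sigma=\min_B\sum_j\det M(B,Z^j)^2>0.$$

The set $[\sigma,\infty)$ has an existential description of bit size $2^{\mathrm{poly}(n,m)}$. By quantifier elimination, $\sigma$ is a root of a nonzero integer polynomial of bit size $2^{\mathrm{poly}(n,m)}$. Hence $\sigma\ge2^{-2^{\mathrm{poly}(n,m)}}$. Cramer's rule gives a suitable $H$, which is also computed by repeated squaring. ∎

The following construction is a quantitative counterpart of the Wong sequences in [15]. It uses the linear method for finding a common Lyapunov function in [6].

LEMMA 5.2. *If $\operatorname{cap}(A)>0$, then $\mathrm{poly}(n,m)$ operations suffice to find a scaling $A'$ with $\|A'\|^2=n$ and $\gamma(A')\le2^{\mathrm{poly}(n,m)}$.*

*Proof.* By Lemmas 2.2 and 5.1, there are a scaling $A^\circ$ of $A$ and an index $j$ such that

$$\|A^\circ\|^2\le2n,\qquad\operatorname{cap}(A^\circ)\ge1/2,\qquad\|M(A^\circ,Z^j)^{\pm1}\|_2\le H.$$

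Thus $M=M(A,Z^j)$ is nonsingular. The ratio $|\det M|^{2/n}/\operatorname{cap}(A)$ is invariant under scaling, so

$$|\det M|^{2/n}\le2H^{2n}\operatorname{cap}(A). \tag{5.1}$$

Let $e_a$ denote the unit vectors, and put

$$N_{iab}=M^{-1}(A_i\otimes e_ae_b^T),\qquad\mathcal N(\tilde X)=\sum_{i,a,b}N_{iab}\tilde XN_{iab}^T.$$

A scaling of $A$ changes the $N_{iab}$ by a common similarity. Evaluating at $A^\circ$ therefore shows that $\mathcal N$ has spectral radius at most $2n^3H^2$. With $h=4n^3H^2$, the equation $\tilde X=I+\mathcal N(\tilde X)/h$ has a unique solution. Its Neumann series shows that it is positive definite.

Let $\tilde Y=(M\tilde XM^T)^{-1}$. Define $X=\sum_a(I\otimes e_a)^T\tilde X(I\otimes e_a)$, and define $Y$ from $\tilde Y$ in the same way. Since $M\mathcal N(\tilde X)M^T=T_A(X)\otimes I$,

$$\langle Y,T_A(X)\rangle=\langle\tilde X^{-1},\mathcal N(\tilde X)\rangle\le n^2h.$$

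Fischer's inequality gives $\det\tilde X\le(\det X)^n$ and $\det\tilde Y\le(\det Y)^n$. Hence $\det X\det Y\ge|\det M|^{-2/n}$.

Take the scaling specified by $(X,Y)$ and normalize its squared norm to $n$. By (5.1), its capacity is

$$\operatorname{cap}(A)\,\det X\det Y\Big(\frac n{\langle Y,T_A(X)\rangle}\Big)^n\ge\frac1{2H^{2n}(nh)^n}. \tag{5.2}$$

Its gap is therefore $O(n\log(2nH))$.

The algorithm tries every $j$ and discards those for which the construction is undefined or $\tilde X$ is not positive definite. Among the rest, it maximizes the computable factor that multiplies $\operatorname{cap}(A)$ in (5.2). ∎

**5.2. Reducing a large gap.** We border $A$ with $k$ extra rows and columns and lower $k$ from $n$ to $0$. This resembles the Hungarian method. Related partial capacities appear in [11].

We use the following *averaging principle*. Suppose that $\langle Y,T_A(X)\rangle$ is unchanged when $X$ is conjugated by the elements of a compact orthogonal group. Then replacing $X$ by its group average does not increase the gap, by (2.2) and the concavity of $\log\det$. The same holds for $Y$.

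LEMMA 5.3. *Suppose that $\|A\|^2=n$ and that a bound $L\ge\max\{2,\gamma(A)\}$ is given. A scaling with gap at most $3n$ can be found in $\mathrm{poly}(n,m)\log^2(L+n)$ operations.*

*Proof.* For $1\le k\le n$ and $w\ge0$, let $A^{k,w}$ be the tuple of matrices of order $n+k$ that consists of

- the matrices $A_i\oplus0$,
- all matrix units in the two off-diagonal blocks, and
- $\sqrt w$ times all matrix units in the lower right block.

By averaging, it suffices to consider scalings specified by $X\oplus(\xi/k)I_k$ and $Y\oplus(\eta/k)I_k$. Write $z=(X,Y,\xi,\eta)$ and $t(z)=-\log(\xi\eta)$. Up to a constant, the function (2.2) for $A^{k,w}$ is $\Phi_k(z)+w\xi\eta$, where

$$\Phi_k(z)=\langle Y,T_A(X)\rangle+\xi\operatorname{tr}Y+\eta\operatorname{tr}X-\log\det X-\log\det Y+k\,t(z).$$

We set $A^{0,0}=A$, which is scaled by $(X,Y)$ alone.

*The rounds.* We maintain $k$ and a point $z$ whose gap for $A^{k,0}$ is at most $3n$. Initially $k=n$ and $z=(I,I,1,1)$. The invariant holds because $\Phi_n(z)=3n$ and $\inf\Phi_n\ge2n$. By repeated squaring, compute $\zeta\le\min\{e^{-L-9n},10^{-4}/n\}$ with $\log\log(1/\zeta)=O(\log(L+n))$.

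In a round, set $w=1/(\xi\eta)$. The gap of $z$ for $A^{k,w}$ is at most $3n+1$. Use Lemma 2.5(b), Theorem 2.6, and averaging to find $z^+$ with gap at most $\zeta$ for this tuple. Put

$$\delta=w\xi^+\eta^+=e^{t(z)-t(z^+)}.$$

Replace $z$ by $z^+$, and replace $k$ by the integer $k^+$ nearest to $k-\delta$, rounding ties down. Stop when $k=0$.

*The invariant.* Dropping the superscripts on the components of $z^+$, the left marginal of the scaled tuple is

$$Y^{1/2}(T_A(X)+\xi I)Y^{1/2}\ \oplus\ \frac{\eta\operatorname{tr}X+\delta}{k}\,I_k,$$

and the right marginal is analogous. By Lemma 2.2, the residual has trace norm at most $10\sqrt{n\zeta}\le0.1$. In particular, $k-\delta\ge-0.1$, so $0\le k^+\le k$.

For $A^{k^+,0}$, the same point has a residual of trace norm at most $0.1+2|k-\delta-k^+|\le1.1$. If $k^+\ge1$, this holds because only the second blocks change. If $k^+=0$, we instead remove the terms $\xi Y$ and $\eta X$ from the first blocks, and the errors in the second blocks control their traces. Lemma 2.1, in dimension at most $2n$, now restores the invariant.

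*The number of rounds.* At the start of each round, $\Phi_k(z)\le\Phi_k(I,I,1,1)+3n=6n$. We also have

$$\Phi_k(z)\ge n-L+k\,t(z),\qquad\Phi_k(z)\ge2n-(n-k)\,t(z).$$

A round that keeps $k$ has $\delta<1/2$, so it increases $t$ by more than $\log2$. In particular, $t\ge0$ while $k=n$. Together these facts give $-4n\le t\le L+5n$ at the start of every round.

Fix $k$, and let $z'$ be the starting point of the last round with this value. Consider an earlier such round, starting at $z$, and put $D=t(z')-t(z)\le L+9n$. Apply Lemma 2.3, with distance $D/8$, to $A^{k,0}$ scaled by $z'$, and then average. This gives $z''$ with

$$\Phi_k(z'')-\inf\Phi_k\le3n\,e^{-D/K},\qquad t(z'')\ge t(z')-D/2,$$

where $K=12n\lceil5(2n)^{3/2}\rceil$. The second inequality holds because each of $\xi,\eta$ grows by a factor of at most $e^{D/4}$.

Comparing $z^+$ with $z''$ in the problem for $A^{k,w}$ gives

$$\delta\le\Phi_k(z^+)-\inf\Phi_k+\delta\le3n\,e^{-D/K}+e^{-D/2}+\zeta\le(3n+2)e^{-D/K}.$$

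The round therefore decreases $D$ by at least $\max\{\log2,\ D/K-\log(3n+2)\}$. So there are $O(K\log(L+n))$ rounds for each $k$. Each costs $\mathrm{poly}(n,m)\log(L+n)$ operations. ∎

*Proof of Theorem 2.7.* Put $\varepsilon'=\min\{\varepsilon,1/(2\nu)\}$. If $\operatorname{cap}(A)>0$, apply Lemmas 5.2, 5.3, and 2.5(b) in turn to reach gap at most one. Then apply Theorem 2.6 with tolerance $\varepsilon'/5$, accumulating the multipliers throughout. By Lemma 2.2, the final residual has norm at most $\varepsilon'$. The total cost is as claimed.

For arbitrary $A$, run the same procedure with this operation limit and check its output. Report capacity zero if a step is undefined, the limit is exceeded, or the output is not a scaling with residual norm at most $\varepsilon'$. Positive capacity leads to acceptance, as just shown. Conversely, an accepted output has finite gap by Lemma 2.1, so the capacity is positive. ∎

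## 6. Implications of the main result

COROLLARY 6.1. *For $\varepsilon\in(0,1/16]$, each of the following tasks takes a number of operations bounded by a polynomial in the dimensions times $\log\log(1/\varepsilon)$.*

(a) *Given $A$ with positive capacity, solve (1.2) and compute $\operatorname{cap}(A)$ with relative error at most $\varepsilon$.*

(b) *Given a nonnegative square matrix with positive permanent, find positive diagonal multipliers that bring all row and column sums within $\varepsilon$ of one.*

(c) *Given $u_1,\dots,u_p\in\mathbb R^d$, find a nonsingular $F$ and scalars $c_j$ such that the vectors $v_j=c_jFu_j$ satisfy $\|d\sum_jv_jv_j^T-I\|\le\varepsilon$ and $\big|p\|v_j\|^2-1\big|\le\varepsilon$, provided that these conditions are solvable for every positive tolerance.*

*Proof.* (a) Solve (1.1) with tolerance $\varepsilon/3$, and define $X,Y$ as in (2.2). Then $T_A(X)^{-1}\preceq Y/(1-\varepsilon/3)$, so

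$$\sum_iX^{1/2}A_i^TT_A(X)^{-1}A_iX^{1/2}\preceq(1+\varepsilon)I.$$

This is (1.2). If the residual norm is at most $\delta<1/\nu$, Lemma 2.1 gives $|\log\operatorname{cap}(g\cdot A)|\le(\nu+\sqrt n)\delta$. Hence $(\det g_R/\det g_L)^2$ approximates $\operatorname{cap}(A)$ as required when $\delta=\varepsilon/(4\nu)$.

(b) For the matrix $(a_{jk})$, use the tuple $(\sqrt{a_{jk}}\,e_je_k^T)_{j,k}$. A positive term of the permanent and Hadamard's inequality show that its capacity is positive. Compute a scaling with gap at most $(\varepsilon/5)^2$. Average over diagonal sign matrices to make $X$ and $Y$ diagonal, and apply Lemma 2.2.

(c) Use the square matrices $(u_je_j^T)\otimes U$, where $U$ ranges over the $p\times d$ matrix units. Averaging reduces their scalings to pairs $\operatorname{Diag}(x)\otimes I_d$ and $Y\otimes I_p$. With $v_j=\sqrt{x_j}\,Fu_j$ and $F^TF=Y$, the marginals are $d\sum_jv_jv_j^T\otimes I_p$ and $p\operatorname{Diag}(\|v_j\|^2)\otimes I_d$. The assumption and Lemma 2.1 give positive capacity, and we finish as in (b). ∎

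As in [21], a doubly logarithmic accuracy bound yields an exact result whose operation count is logarithmic in the input size.

COROLLARY 6.2. *If $A$ is integral and $c$ is rational, with total bit size $L\ge2$, the sign of $\operatorname{cap}(A)-c$ can be found in $\mathrm{poly}(n,m)\log L$ operations.*

*Proof.* The number $\operatorname{cap}(A)-c$ is the endpoint of

$$\{y:\ \exists X\succ0,\ \det T_A(X)<(y+c)\det X\}.$$

By quantifier elimination, it is zero or has absolute value at least $2^{-L2^{\mathrm{poly}(n,m)}}$. Also $\operatorname{cap}(A)\le2^{O(nL)}$. Apply Theorem 2.7 and Corollary 6.1(a) with $\log\log(1/\varepsilon)=\mathrm{poly}(n,m)+O(\log L)$. ∎

The dependence on $\varepsilon$ is optimal. The argument is of the classical kind used for polynomial zeros [22].

PROPOSITION 6.3. *Consider any algorithm for (1.1) that has finitely many rational constants and receives the tolerance $\varepsilon=2^{-2^k}$ as the integer $k$. On one fixed tuple with $n=3$, it needs $\Omega(k)$ operations.*

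*Proof.* Take the tuple of Corollary 6.1(b) for the matrix with rows $(2,1,0)$, $(0,1,1)$, and $(1,0,1)$. By the inequalities of Hadamard and Hölder, its capacity is

$$c=\inf_{x>0}\frac{(2x_1+x_2)(x_2+x_3)(x_3+x_1)}{x_1x_2x_3}=(1+2^{1/3})^3.$$

This number has degree three over $\mathbb Q$.

Suppose that the algorithm uses $N$ operations. The number $y=(\det g_R/\det g_L)^2$ lies in a field whose degree is a power of two and is at most $2^{N+1}$. Thus $y\ne c$. Each operation at most doubles the largest logarithmic Weil height and adds $\log2$, so $y$ has height $O(2^N\log k)$. Liouville's inequality gives $|y-c|\ge\exp(-O(4^N\log k))$.

On the other hand, the proof of Corollary 6.1(a) gives $|y-c|=O(\varepsilon)$. Hence $N=\Omega(k)$. ∎

## 7. Concluding remarks

For the semidefinite problems (1.2), the structure that Monteiro and Tsuchiya found in LP persists. There are polynomially many scaling-invariant crossover events, and the stretch between two of them is crossed in a doubly logarithmic number of steps. Here the resulting bound contains no condition number, and the doubly logarithmic factor is unavoidable.

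The result does not cover general semidefinite programs. It also does not cover arbitrary real marginals, because Lemma 2.1 relies on the integrality of $|\mathcal J|+|\mathcal K|-n$. We have made no attempt to optimize the polynomial factors.

The constants in Lemma 5.1 are doubly exponential. It remains open whether operator scaling admits a data-independent operation count together with intermediate bit sizes polynomial in the input size and $\log(1/\varepsilon)$.

## References

[1] J. Abbott, *Quadratic interval refinement for real roots*, ACM Commun. Comput. Algebra, 48 (2014), pp. 3–12.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, *Interior point methods are not worse than simplex*, arXiv:2206.08810.

[3] Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira, and A. Wigderson, *Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing*, arXiv:1804.01076.

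[4] Z. Allen-Zhu, Y. Li, R. Oliveira, and A. Wigderson, *Much faster algorithms for matrix scaling*, arXiv:1704.02315.

[5] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[6] V. D. Blondel and Yu. Nesterov, *Computationally efficient approximations of the joint spectral radius*, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 256–272.

[7] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson, *Towards a theory of non-commutative optimization: Geodesic first and second order methods for moment maps and polytopes*, in Proc. FOCS, 2019.

[8] M. B. Cohen, A. Madry, D. Tsipras, and A. Vladu, *Matrix scaling and balancing via box constrained Newton's method and interior point methods*, arXiv:1704.02310.

[9] D. Dadush and A. Ramachandran, *Strongly polynomial frame scaling to high precision*, in Proc. SODA, 2024.

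[10] H. Derksen and V. Makam, *Polynomial degree bounds for matrix semi-invariants*, Adv. Math., 310 (2017), pp. 44–63.

[11] C. Franks, T. Soma, and M. X. Goemans, *Shrunk subspaces via operator Sinkhorn iteration*, in Proc. SODA, 2023.

[12] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, *Operator scaling: Theory and applications*, Found. Comput. Math., 20 (2020), pp. 223–290.

[13] L. Gurvits, *Classical complexity and quantum entanglement*, J. Comput. System Sci., 69 (2004), pp. 448–484.

[14] J. Heintz and C.-P. Schnorr, *Testing polynomials which are easy to compute*, in Proc. STOC, 1980.

[15] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, *Constructive non-commutative rank computation is in deterministic polynomial time*, Comput. Complexity, 27 (2018), pp. 561–593.

[16] G. Kempf and L. Ness, *The length of vectors in representation spaces*, in Algebraic Geometry, Lecture Notes in Math. 732, Springer, Berlin, 1979, pp. 233–243.

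[17] P. Koiran, *Elimination of constants from machines over algebraically closed fields*, J. Complexity, 13 (1997), pp. 65–82.

[18] T. C. Kwok, L. C. Lau, Y. T. Lee, and A. Ramachandran, *The Paulsen problem, continuous operator scaling, and smoothed analysis*, in Proc. STOC, 2018.

[19] L. Le Bruyn and C. Procesi, *Semisimple representations of quivers*, Trans. Amer. Math. Soc., 317 (1990), pp. 585–598.

[20] N. Linial, A. Samorodnitsky, and A. Wigderson, *A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents*, Combinatorica, 20 (2000), pp. 545–568.

[21] R. D. C. Monteiro and T. Tsuchiya, *A new iteration-complexity bound for the MTY predictor-corrector algorithm*, SIAM J. Optim., 15 (2004), pp. 319–347.

[22] J. Renegar, *On the worst-case arithmetic complexity of approximating zeros of polynomials*, J. Complexity, 3 (1987), pp. 90–113.

[23] É. Tardos, *A strongly polynomial algorithm to solve combinatorial linear programs*, Oper. Res., 34 (1986), pp. 250–256.

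[24] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74 (1996), pp. 79–120.

[25] *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, arXiv:2612.15390, 2026.
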